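# Covariance-enhanced discriminant analysis with one observation per class

Claude

*Autonomous unpublished manuscript*

## Summary

Discriminant analysis learns the within-class covariance matrix from replicates. We determine when fusion of the class means can take their place. Consider $K$ Gaussian classes in dimension $p$, whose common covariance matrix has eigenvalues bounded away from zero and infinity. Suppose that each variable has at most $m$ distinct class means, with unknown values and an unknown, variable-specific grouping of the classes. With one observation per class, uniformly consistent estimation of the covariance matrix in the maximum norm is possible if and only if $m^{-1}\log(K/\log p)\to\infty$. For fixed $m$, bounded means and arbitrary class sizes totalling $n$, the minimax rate is
$$
\min\left\{1,\ \left(\frac{\log p}{n-K}\right)^{1/2},\ \left(\frac{\log p}{K}\right)^{1/(2m)}\right\}.
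$$
Both conclusions hold in the operator norm for precision matrices of bounded degree. For such matrices and $m\ge2$, the first condition is also necessary and sufficient for attaining the Bayes error exponent on strongly separated pairs of unreplicated classes. Without sparsity, and for fixed $m$, operator-norm consistency requires more than $p^m$ unreplicated classes.

*Some key words:* Gaussian mixture; Incidental parameter; Linear discriminant analysis; Minimax rate; Pairwise fusion; Precision matrix.

## 1. Introduction

When diseases or experimental conditions are divided into ever finer classes, the number of classes grows and many are observed only once. A single variable will seldom tell all of them apart. Guo (2010) expressed this by fusing class means variable by variable. Xu et al. (2015) combined fusion with a sparse precision matrix, so that a variable with no mean difference can assist classification through its correlations. Their theory covers a bounded number of well-replicated classes, and gives consistency when the dimension is below the sample size. In that setting the pooled sample covariance already estimates every entry of the covariance matrix, whether or not the means are fused.

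We ask how much information fusion itself carries about the covariance. The question is sharpest without replicates, where two difficulties arise: (a) there are no residuals, so within-class and between-class variation must be separated by other means; and (b) each variable groups the classes in its own way, so all $K$ mean vectors may be distinct. This is an extreme form of the problem of Neyman & Scott (1948). The penalized likelihood of Xu et al. (2015) is then unbounded, as is seen by setting each mean equal to its observation and letting a diagonal precision matrix diverge. Theory for many classes, such as that of Luo & Qi (2015) and Abramovich & Pensky (2019), relies on replicates or on a known covariance matrix.

Difficulty (a) has been studied in deconvolution and mixture models. Jin & Cai (2007) estimate a noise variance from the empirical characteristic function. Belomestny et al. (2019) obtain logarithmic rates for a high-dimensional covariance matrix in this way, under a lower bound on the modulus of the nuisance characteristic function that discrete distributions need not satisfy. Building on Lindsay (1989), Wu & Yang (2020) estimate the common variance of a univariate $m$-component mixture with bounded means at the optimal rate $K^{-1/(2m)}$ from $K$ observations. Doss et al. (2023) treat multivariate mixtures with known covariance. These results do not resolve (b). Even the sum of two variables has up to $m^2$ distinct means, so the univariate theory yields only $K^{-1/(2m^2)}$ for a covariance.

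In this paper, we find the exact growth condition on $m$ under which replication is unnecessary, and the minimax rate for fixed $m$ and bounded means. The exponent for covariances turns out to be $1/(2m)$, the same as for variances. The main tool is a moment inequality for Gaussian mixtures on unknown grids, which requires neither separation between the levels nor a lower bound on their frequencies. To our knowledge, these are the first such results for unreplicated classes with variable-specific fusion.

To see what is at stake, suppose that two variables are correlated across the $K$ observations. If the correlation is within classes, the second variable can cancel noise in the first, as in Fig. 1 of Xu et al. (2015). If it comes from the class means, the same adjustment only adds noise. Fusion distinguishes the two explanations because a mean with few levels cannot imitate Gaussian noise perfectly. Our results measure how good the imitation can be.

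## 2. Methodology

### 2·1. *Model and notation*

Class $k$ supplies a fixed number $n_k\ge1$ of observations from $N_p(\mu_k,\Sigma)$, for $k=1,\ldots,K$, and all observations are independent. The means are nonrandom. Let $n=\sum_kn_k$ and $\Omega=\Sigma^{-1}$, and let $X_k$ be the first observation from class $k$. The *levels* of variable $j$ are the distinct values among $\mu_{1j},\ldots,\mu_{Kj}$, and $m_j$ is their number. Throughout, $p\ge8$, $K\ge2$ and
$$
L=\log(K/\log p).
$$
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. The procedures use upper bounds $m$ on the $m_j$, $\kappa$ on $\|\Sigma\|$ and $\|\Omega\|$, and, where needed, $b$ on the $|\mu_{kj}|$ and $d$ on the number of nonzero entries in a row of $\Omega$.

Let $G_{jl}$ be the empirical distribution of the $K$ points $(\mu_{kj},\mu_{kl})$, and let $\Gamma_{jl}$ be the corresponding $2\times2$ submatrix of $\Sigma$. The average over $k$ of the laws of $(X_{kj},X_{kl})$ is the convolution $G_{jl}*N(0,\Gamma_{jl})$, and $G_{jl}$ is supported on an $m\times m$ grid.

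### 2·2. *Covariance estimation without replicates*

The first estimator allows unbounded means and growing $m$. For $L>0$, put $T=\{L/(32\kappa)\}^{1/2}$ and $\mathcal T=\{hT/m:h=m+1,\ldots,2m\}$, and let
$$
g_{jl}(t_1,t_2)=-2\log\left|\frac1K\sum_{k=1}^K\exp\{\mathrm i(t_1X_{kj}+t_2X_{kl})\}\right|.
$$
Define $\tilde\Sigma$ by
$$
\tilde\sigma_{jj}=\min_{t\in\mathcal T}\frac{g_{jj}(t,0)}{t^2},\qquad
\tilde\sigma_{jl}=\min_{t_1,t_2\in\mathcal T}\frac{g_{jl}(t_1,t_2)-\tilde\sigma_{jj}t_1^2-\tilde\sigma_{ll}t_2^2}{2t_1t_2}\quad(j\ne l),\tag{1}
$$
truncating each value to $[-\kappa,\kappa]$. The minimization finds a frequency at which the contributions of the class means do not cancel.

The second estimator is intended for fixed $m$ and bounded means. For $j<l$ and $u+v\le2m$, average $X_{kj}^uX_{kl}^v$ over $k$, after truncating each term at $\pm(K/\log p)^{1/2}$. Choose $(G,\Gamma)$ to minimize the largest difference between these averages and the moments of $G*N(0,\Gamma)$. Here $0\preceq\Gamma\preceq\kappa I$, and $G$ ranges over distributions on $[-b,b]^2$ whose marginals have at most $m$ atoms. Estimate $\sigma_{jl}$ by the off-diagonal entry of $\Gamma$, and take each variance from any one fit involving that variable.

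For a general design, let
$$
\varepsilon=\min\left\{1,\ \left(\frac{\log p}{n-K}\right)^{1/2},\ \left(\frac{\log p}{K}\right)^{1/(2m)}\right\},\tag{2}
$$
where the middle term is infinite if $n=K$. Define $\hat\Sigma$ to be the identity, the pooled within-class covariance or the moment estimator, according as the first, second or third term attains the minimum.

### 2·3. *The precision matrix and the classifier*

Given a covariance estimate $S$, we use a variant of the method of Cai et al. (2011). Column $j$ minimizes $\|S\omega-e_j\|_\infty$ subject to $\|\omega\|_1\le\kappa d^{1/2}$, where $e_j$ is the $j$th unit vector. Keep the $d$ entries of largest magnitude in each column. Then symmetrize by retaining, of entries $(j,l)$ and $(l,j)$, the one of smaller magnitude. Denote the results for $S=\tilde\Sigma$ and $S=\hat\Sigma$ by $\tilde\Omega$ and $\hat\Omega$.

Let $\tau=2\{\kappa\log(pK)\}^{1/2}$, and obtain $\tilde\delta_{kl}$ from $X_k-X_l$ by setting to zero all entries of magnitude at most $2\tau$. For a new observation $x$, class $k$ is preferred to class $l$ if
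$$
\tilde\delta_{kl}^{\mathrm T}\tilde\Omega\{x-(X_k+X_l)/2\}>0.\tag{3}
$$
The $K$-class rule chooses the class that wins all its comparisons, and chooses arbitrarily if there is none.

## 3. Asymptotic properties

We use the following conditions, in which $\kappa\ge2$, $d\ge2$ and $b\ge1$ are fixed.

*Condition* 1. The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$.

*Condition* 2. Every variable has at most $m$ levels.

*Condition* 3. Every row of $\Omega$ has at most $d$ nonzero entries.

*Condition* 4. All means satisfy $|\mu_{kj}|\le b$.

Condition 2 permits arbitrarily close levels, levels used by a single class, and any relation between the groupings of different variables. The first theorem says when it suffices.

**Theorem 1.** *Let $n=K$, and allow $m$ to vary with $K$ and $p$.*

(i) *Under Conditions 1 and 2, if $L>0$ then $E\|\tilde\Sigma-\Sigma\|_\infty\le Cm/L$. If Condition 3 also holds, then $E\|\tilde\Omega-\Omega\|\le Cd^2m/L$. The constant $C$ depends only on $\kappa$.*

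(ii) *Over the parameters satisfying Conditions 1–3, the minimax risk for either loss is at least $c\min\{1,e^{-L/(2m)}\}$, where $c>0$ is an absolute constant.*

*Hence, in both problems, a uniformly consistent estimator exists if and only if $L/m\to\infty$.*

For fixed $m$, the dimension may thus be as large as $e^{o(K)}$, just as if the means were known. The accuracy is nevertheless very different.

**Theorem 2.** *Fix $m$, and let the class sizes be arbitrary. There are constants $c,C>0$, depending only on $(m,\kappa,b,d)$, for which the following hold.*

(i) *Over the parameters satisfying Conditions 1, 2 and 4,*
$$
c\varepsilon\le\inf_{\check\Sigma}\sup E\|\check\Sigma-\Sigma\|_\infty\le\sup E\|\hat\Sigma-\Sigma\|_\infty\le C\varepsilon .
$$

(ii) *Over the parameters satisfying Conditions 1–4,*
$$
c\varepsilon\le\inf_{\check\Omega}\sup E\|\check\Omega-\Omega\|\le\sup E\|\hat\Omega-\Omega\|\le C\varepsilon .
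$$

(iii) *Suppose in addition to Conditions 1–4 that the nonzero entries of $\Omega$ have magnitude at least $\omega_0$. If $\omega_0/\varepsilon\to\infty$, thresholding $\hat\Omega$ at $\omega_0/2$ recovers the support of $\Omega$ with probability tending to one. If $\omega_0\le c\varepsilon$, every procedure fails with probability at least $1/2$ for some such parameter.*

*Remark* 1. By (2), when $K\ge\log p$, a collection of $K$ unreplicated classes is worth about $K^{1/m}(\log p)^{1-1/m}$ within-class degrees of freedom. The lower bounds persist when all variances and all levels are known. They come entirely from the difficulty of finding which variable can cancel the noise in a given one.

The upper bounds in Theorem 2 rest on the following inequality.

**Proposition 1.** *Let $G$ and $G'$ be distributions on $[-b,b]^2$ whose marginals have at most $m$ atoms, and let $0\preceq\Gamma,\Gamma'\preceq\kappa I$. If all moments of total degree at most $2m$ of $G*N(0,\Gamma)$ and $G'*N(0,\Gamma')$ differ by at most $\eta$, then*
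$$
\|\Gamma-\Gamma'\|_\infty\le C(m,b,\kappa)\,\eta^{1/m}.
$$

For the diagonal entries this is the univariate result of Wu & Yang (2020). The new content is the off-diagonal entry, which moments of degree $2m$ control although each mixture may have $m^2$ components.

We turn to classification. Let $\delta_{kl}=\mu_k-\mu_l$, let $s_{kl}$ be its number of nonzero entries, and put $\Delta_{kl}^2=\delta_{kl}^{\mathrm T}\Omega\delta_{kl}$. Given a sequence $A\to\infty$, call a pair *strongly separated* if
$$
s_{kl}\ge1,\qquad \Delta_{kl}^2\ge A\,s_{kl}\log(pK).
$$
This ensures that two observations suffice to learn the mean difference. For a rule deciding between $k$ and $l$, let $R_{kl}$ be the larger of its two error probabilities, conditional on the training data. With known parameters, the optimal value is $\Phi(-\Delta_{kl}/2)$, where $\Phi$ is the standard normal distribution function.

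**Theorem 3.** *Let $n=K$ and $m\ge2$, and assume Conditions 1–3.*

(i) *If $L/m\to\infty$, then rule (3) satisfies*
$$
R_{kl}=\Phi[-\{1+o_{\mathrm p}(1)\}\Delta_{kl}/2]
$$
*uniformly over strongly separated pairs. If all pairs are strongly separated, the largest class-conditional error of the $K$-class rule is $\Phi[-\{1+o_{\mathrm p}(1)\}\min_{k\ne l}\Delta_{kl}/2]$.*

(ii) *If $L/m$ is bounded above, there is a constant $c>0$ such that the following holds eventually. For every procedure, there is a parameter for which classes 1 and 2 are strongly separated, $s_{12}=1$, and*
$$
\mathrm{pr}\bigl[R_{12}\ge\Phi\{-(1-c)\Delta_{12}/2\}\bigr]\ge1/2 .
$$

Part (i) has the form of Theorem 3(i) of Xu et al. (2015), but needs only one observation per class. Part (ii) holds even if $\mu_1$ and $\mu_2$ are revealed, so the loss is due to the unknown covariance.

Finally, the sparsity of $\Omega$ matters much more here than it does with replicates.

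**Theorem 4.** *Fix $m$. There is a constant $c>0$ such that, for all sufficiently large $p$ and all $n=K\le p^m$,*
$$
\inf_{\check\Sigma}\sup E\|\check\Sigma-\Sigma\|\ge c,
$$
*where the supremum is over the parameters satisfying Conditions 1, 2 and 4.*

*Remark* 2. With replicates, $(n-K)/p\to\infty$ suffices for operator-norm consistency. Without them, Theorem 2(i) shows that $K/(p^{2m}\log p)\to\infty$ suffices. The critical power of $p$ for an unstructured covariance matrix therefore lies between $m$ and $2m$; we have not determined it.

## 4. Implementation and tuning parameter selection

Estimator (1) is explicit and costs $O(p^2Km^2)$ operations. The precision matrix requires $p$ linear programs. Each moment fit has $O(m^2)$ parameters and need only be solved to accuracy $(\log p/K)^{1/2}$. A grid search is therefore polynomial in $K$ for fixed $m$, though we do not claim that it is practical.

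The moment estimator can adapt to the number of levels. Let $K\ge\log p$. By Bernstein's inequality, for a constant $C_0=C_0(m,b,\kappa)$, all truncated moments are within $C_0(\log p/K)^{1/2}$ of their targets with probability at least $1-p^{-1}$. For each pair of variables, use the fewest levels that give a fit within this tolerance. On that event at most $m_{jl}=\max(m_j,m_l)$ levels are used, and Proposition 1 bounds the error in entry $(j,l)$ by $C(\log p/K)^{1/(2m_{jl})}$.

All the results use Gaussian errors and exact fusion. We have not studied departures from either assumption.

## Appendix

### A·1. *Proof of Proposition 1*

Constants $c,C>0$ depend only on $(m,b,\kappa)$, and a dot denotes differentiation.

*Step 1: two comparison inequalities.* Let $D=\Gamma-\Gamma'$. For a symmetric matrix $M$, let $\mathcal H_M=\exp(\frac12\sum_{i,j}M_{ij}\partial_i\partial_j)$, acting on polynomials. If $F$ has degree at most $2m$ and bounded coefficients, applying the hypothesis to $\mathcal H_{-\Gamma'}F$ gives $|E_{G'}F-E_G\mathcal H_DF|\le C\eta$.

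Label the two models so that $D_{11}\ge0$. Let $(U,V)\sim G'$, and obtain $(\bar U,\bar V)$ from a draw from $G$ by adding independent $N(0,D_{11})$ noise to the first coordinate. Put $\theta=|D_{12}|$. Taking $F=q(x_1)$ and $F=q(x_1)(x_2-y)$, with $|y|\le b$ and $q$ having bounded coefficients, gives
$$
|Eq(U)-Eq(\bar U)|\le C\eta\qquad(\deg q\le2m),\tag{A1}
$$
$$
\theta|E\dot q(U)|\le E|q(U)(V-y)|+E|q(\bar U)(\bar V-y)|+C\eta\qquad(\deg q\le2m-1).\tag{A2}
$$
In (A2) we used (A1) to replace $E\dot q(\bar U)$ by $E\dot q(U)$.

List the atoms of $U$ as $a_1,\ldots,a_m$, with repetitions if necessary, and put $P(x)=\prod_i(x-a_i)$. By (A1),
$$
EP(\bar U)^2\le C\eta.\tag{A3}
$$
Expanding $P(\bar U)$ in Hermite polynomials of the added noise shows that the left side is at least $m!D_{11}^m$. This bounds $D_{11}$, and $D_{22}$ is treated symmetrically.

If $m=1$, then (A2) with $q=P$ and $y$ equal to the constant $\bar V$ gives $\theta\le C\eta$. Let $m\ge2$, and suppose that $\theta>0$ and $\eta\le c_0\theta^m$. We derive a contradiction for a sufficiently small constant $c_0$.

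*Step 2: choice of coordinate.* For $j=1,2$, take the $j$th marginal of the mixing distribution in the model with the smaller $j$th noise variance, breaking ties arbitrarily. Let $y_j$ be its mean, $B_j$ its standard deviation and $S_j$ the diameter of its support. By (A1) and Jensen's inequality, under both $G$ and $G'$,
$$
E(x_j-y_j)^2\le B_j^2+C\eta,\qquad E(x_j-y_j)^{2m}\le B_j^2S_j^{2m-2}+C\eta.
$$
The same bounds, with $j=1$, hold for $\bar U$. Now (A2) with $q=x-y_1$ and $y=y_2$ gives $\theta^2\le C(B_1^2B_2^2+\eta)$. Since $\eta\le Cc_0\theta^2$ and $B_j\le b$, for small $c_0$ we have
$$
B_1B_2\ge c\theta,\qquad B_j\ge c\theta,\qquad\eta\le B_j^2.\tag{A4}
$$

Put $\rho_j=(S_j/B_j)^{1-1/m}\ge1$, and label the coordinates so that
$$
\Lambda=(B_1/B_2)^{m-1/2}\rho_1\ge\rho_2.\tag{A5}
$$
Then label the models as in Step 1, so that $B_1$ and $S_1$ refer to $U$. Both $V-y_2$ and $\bar V-y_2$ have $L^2$ norm at most $CB_2$ and $L^{2m}$ norm at most $B_2\rho_2+C\eta^{1/(2m)}$.

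*Step 3: localization at an atom.* For an atom $a$ of $U$ with mass $w$, define
$$
\gamma_a=\theta w^{1/2}/B_2,\qquad g(a)=\prod_{i=1}^m\max(|a_i-a|,\gamma_a)^{1/m}.
$$
We show that
$$
w^{1/2}g(a)^{2m-1}\le C\eta^{1-1/(2m)}\rho_2+C\eta/B_2.\tag{A6}
$$

Let $c_1$ be a small constant. There are at most $m-1$ nonzero distances $|a_i-a|$. Hence, for some $\gamma\in\{c_1\gamma_a,\ldots,c_1^m\gamma_a\}$, none lies in $(\gamma,\gamma/c_1]$. Let $r\ge1$ be the number of indices with $|a_i-a|\le\gamma$, and set
$$
f(x)=\prod_{i:|a_i-a|>\gamma}(x-a_i),\quad q(x)=f(x)^2(x-a),\quad J=f(a)^2,\quad W=\mathrm{pr}(|U-a|\le\gamma)\ge w.
$$
For small $c_1$, on the window $|x-a|\le2\gamma$ we have $J/2\le f^2\le2J$ and $\dot q\ge J/4$. The functions $f$, $q$ and $\dot q$ vanish at the atoms of $U$ outside the window. Thus the left side of (A2) is at least $\theta WJ/4$.

On the window, $|q|\le C\gamma J^{1/2}|f|$. By (A1), both $Ef(U)^2$ and $Ef(\bar U)^2$ are at most $2WJ+C\eta$. By the Cauchy–Schwarz inequality, the contribution of the window to the two expectations on the right of (A2), with $y=y_2$, is at most
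$$
C\gamma B_2\{J(WJ+\eta)\}^{1/2}\le Cc_1\theta(WJ+\eta).
$$
Here $C$ does not depend on $c_1$. Fix $c_1$ so that $Cc_1\le1/8$.

Outside the window only $\bar U$ contributes. For $u=|x-a|>2\gamma$,
$$
|q(x)|\le CP(x)^2u^{1-2r},\qquad |P(x)|^{1/m}\le2(u/\gamma)g(a).
$$
Consequently $|q(x)|\le Cg(a)\gamma^{1-2r}|P(x)|^{2-1/m}$. Hölder's inequality, (A2) and (A3) now yield
$$
\theta wJ\le C\eta+Cg(a)\gamma^{1-2r}\eta^{1-1/(2m)}\{B_2\rho_2+\eta^{1/(2m)}\}.
$$
The second term absorbs the first, because $g(a)\ge\gamma$ and $\gamma\le C$ by (A4). Multiply by $\gamma^{2r}/g(a)$, and use $J\gamma^{2r}\ge cg(a)^{2m}$ and $\gamma\le\gamma_a$. This proves (A6).

*Step 4: choice of atom.* Put $\zeta=\theta/B_2$, so that $\zeta\le CB_1$ by (A4). We claim that some atom satisfies
$$
w^{1/2}\ge cB_1/S_1,\qquad g(a)^{2m}\ge c\,\zeta^mB_1^{m-2}S_1^2.\tag{A7}
$$
Let $a_0$ be an atom of largest mass. Let $a_*$ maximize $\mathrm{pr}(U=a)(a-a_0)^2$, let $w_*$ be its mass, and put $\ell=|a_*-a_0|$. Then $w_*\ell^2\ge B_1^2/m$ and $cB_1\le\ell\le S_1$. Let $h$ count the indices with $|a_i-a_0|\le\ell/2$.

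If $2h\le m$, take $a=a_0$, whose mass is at least $1/m$. Of the $m$ maxima in the definition of $g(a)$, $h$ are at least $c\zeta$. The others are at least $cB_1$, and one of these is at least $S_1/2$. Hence $g(a)^{2m}\ge c\zeta^{2h}B_1^{2(m-h-1)}S_1^2$, which implies (A7).

If $2h\ge m+1$, take $a=a_*$, for which $w^{1/2}\ge cB_1/\ell$. Now $h$ of the maxima are at least $\ell/2$, and the others are at least $c\zeta B_1/\ell$. Both lower bounds are at most $C\ell$, whereas one maximum is at least $S_1/2$. Therefore
$$
g(a)^{2m}\ge c(S_1/\ell)^2\ell^{2h}(\zeta B_1/\ell)^{2(m-h)}\ge cS_1^2B_1^{2h-2}\zeta^{2(m-h)},
$$
since the power $4h-2m-2$ of $\ell$ is nonnegative. As $2(m-h)\le m$, (A7) follows again.

*Step 5: conclusion.* For the atom in (A7), the left side of (A6) is at least $c(\zeta B_1)^{m-1/2}\rho_1=c\theta^{m-1/2}\Lambda$. By (A4) and (A5), $\Lambda\ge\rho_2$ and $\Lambda B_2\ge\max(B_1,B_2)\ge c\theta^{1/2}$. Dividing by $\Lambda$ gives
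$$
\theta^{m-1/2}\le C\eta^{1-1/(2m)}+C\eta\theta^{-1/2}\le C\{c_0^{1-1/(2m)}+c_0\}\theta^{m-1/2},
$$
which is false for small $c_0$. $\square$

### A·2. *Upper bounds in Theorems 1 and 2*

We need a form of Turán's (1984) power sum inequality, and include its short proof.

**Lemma A1.** *If $f(h)=\sum_{i=1}^m\alpha_iz_i^h$, with complex $\alpha_i$ and $|z_i|=1$, then $\max_{m<h\le2m}|f(h)|\ge8^{-m}|f(0)|$.*

*Proof.* Multiply $\prod_i(1-z/z_i)$ by the Taylor polynomial of degree $m$ of its reciprocal. The product has the form $1+\sum_{m<h\le2m}c_hz^h$ and vanishes at every $z_i$. Thus $f(0)=-\sum_hc_hf(h)$, while $\sum_h|c_h|\le2^m\binom{2m}{m}\le8^m$. $\square$

*The estimator $\tilde\Sigma$.* Because of truncation, we may assume that $L\ge50m$. The empirical characteristic function defining $g_{jl}$ has expectation $\psi(t)\exp(-t^{\mathrm T}\Gamma_{jl}t/2)$, where $\psi$ is the characteristic function of $G_{jl}$. By Hoeffding's inequality, its largest deviation, over all pairs and frequencies in (1), has expectation at most
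$$
C\{\log(pm)/K\}^{1/2}\le CL^{1/2}e^{-L/2}.
$$
Outside an event of probability at most $C/L$, the deviation is therefore at most $e^{-L/4}$. Since $t^{\mathrm T}\Gamma_{jl}t/2\le L/8$, we then have
$$
\bigl|\exp[-\{g_{jl}(t)-t^{\mathrm T}\Gamma_{jl}t\}/2]-|\psi(t)|\bigr|\le e^{-L/8}\le64^{-m}/2.
$$

Always $|\psi|\le1$. Applying Lemma A1 first to $\psi(0,\cdot)$ and then to $\psi(\cdot,t_2)$ gives a point of $\mathcal T^2$ where $|\psi|\ge64^{-m}$. Hence $g_{jl}(t)-t^{\mathrm T}\Gamma_{jl}t$ is at least $-2\log2$ throughout $\mathcal T^2$, and at most $10m$ somewhere in that set. The same holds on $\mathcal T\times\{0\}$. As $\mathcal T\subset[T,2T]$, the diagonal errors are at most $10m/T^2$ and the others at most $18m/T^2$. This proves the first bound in Theorem 1(i).

*The estimator $\hat\Sigma$.* The case $\varepsilon=1$ is trivial. For the pooled covariance, the bound follows from Bernstein's inequality. For the moment estimator, each monomial has a bounded second moment, so truncation causes bias at most $C(\log p/K)^{1/2}$. Bernstein's inequality then shows that the largest error $\eta_0$ of the truncated moments satisfies $E\eta_0\le C(\log p/K)^{1/2}$. The pair $(G_{jl},\Gamma_{jl})$ is feasible, so fitted and true moments differ by at most $2\eta_0$. Proposition 1 and Jensen's inequality give $E\|\hat\Sigma-\Sigma\|_\infty\le C\varepsilon$.

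*The precision matrix.* Let $e=\|S-\Sigma\|_\infty$. Column $j$ of $\Omega$ is feasible in §2·3, so the minimizer satisfies $\|\Sigma\omega-e_j\|_\infty\le2\kappa d^{1/2}e$. Multiplication by $\Omega$ bounds its entrywise error by $2\kappa^2de$. If a truly nonzero entry is discarded, then some truly zero entry is kept, so discarding at most doubles this bound. After symmetrization, the error matrix has at most $2d$ nonzero entries in each row. Its operator norm is thus at most $8\kappa^2d^2e$. This gives the remaining risk bounds, and Markov's inequality gives the positive part of Theorem 2(iii). $\square$

### A·3. *Lower bounds in Theorems 1 and 2*

The use of Gauss quadrature to imitate a normal distribution follows Wu & Verdú (2010) and Wu & Yang (2020). Let $N$ be standard normal, and let $H_h$ be the monic Hermite polynomials orthogonal under its law. Let $Z_m$ have the $m$-point Gauss–Hermite distribution. Its first $2m-1$ moments equal those of $N$, its even moments do not exceed those of $N$, and $|Z_m|\le2m^{1/2}$.

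For bounded $Z$ independent of $N$ and $0<s<1$, Mehler's formula gives
$$
\chi^2\{s^{1/2}Z+(1-s)^{1/2}N\ \|\ N\}=\sum_{h\ge1}s^h\{EH_h(Z)\}^2/h!.\tag{A8}
$$
Cramér's inequality states that $|H_h(x)|\le1.09(h!)^{1/2}e^{x^2/4}$, and $E\exp(Z_m^2/4)\le2^{1/2}$. So for $Z=Z_m$ and $s\le1/4$, (A8) is at most $4s^{2m}$.

We use Fano's inequality in the following form (Tsybakov, 2009, Ch. 2). If $M$ distributions each have Kullback–Leibler divergence at most $I_0$ from a common distribution, then every test between them has average error at least $1-(I_0+\log2)/\log M$.

For $0<\theta\le1/20$ and $j=2,\ldots,p$, set
$$
\Sigma^{(j)}=(1-\theta)I-\theta(e_1e_j^{\mathrm T}+e_je_1^{\mathrm T}).\tag{A9}
$$
Give the means the following prior. In each unreplicated class, the coordinates are independent copies of $\theta^{1/2}Z_m$, except that coordinate $j$ equals coordinate 1. Different classes are independent. In each replicated class, all coordinates equal one fixed atom of $\theta^{1/2}Z_m$. Conditions 1–3 hold surely, and Condition 4 holds if $\theta\le b^2/(4m)$.

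Let $P_j$ be the resulting law of the data, and let $Q$ be the product of its univariate marginals, which does not depend on $j$. The divergence of a bivariate law from the product of its marginals is at most its divergence from $N(0,I_2)$. In an unreplicated class, a rotation turns coordinates $(1,j)$ into $(2\theta)^{1/2}Z_m+(1-2\theta)^{1/2}N$ and an independent standard normal variable. Such a class therefore contributes at most $4(2\theta)^{2m}$.

There are at most $2(n-K)$ other observations. Each contributes $-\frac12\log(1-\varrho^2)\le2\theta^2$, where $\varrho=\theta/(1-\theta)$. Hence
$$
\mathrm{KL}(P_j\|Q)\le4K(2\theta)^{2m}+4(n-K)\theta^2.\tag{A10}
$$

Take $\theta=c_2\varepsilon$, with $c_2=1/20$ for Theorem 1 and $c_2=\min\{1/20,b^2/(4m)\}$ for Theorem 2. Then (A10) is at most $(\log p)/20$. Since $p\ge8$, every estimator of $j$ has average error at least $1/2$. Distinct matrices (A9) differ by $\theta$ in the maximum norm. Their inverses differ by at least $\theta$, have different supports, and have all nonzero entries of magnitude at least $\theta$. The stated lower bounds follow. $\square$

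### A·4. *Proof of Theorem 3*

(i) With probability at least $1-2/(pK)$, all entries of all the vectors $X_k-\mu_k$ have magnitude at most $\tau$. On this event $\tilde\delta_{kl}$ is supported within the support of $\delta_{kl}$, and $\|\tilde\delta_{kl}-\delta_{kl}\|\le4\tau s_{kl}^{1/2}$. Put $\tilde\beta=\tilde\Omega\tilde\delta_{kl}$. By Theorem 1, $\|\tilde\beta-\Omega\delta_{kl}\|=o_{\mathrm p}(\Delta_{kl})$ uniformly over strongly separated pairs. Both $\tilde\beta^{\mathrm T}\delta_{kl}$ and $\tilde\beta^{\mathrm T}\Sigma\tilde\beta$ therefore equal $\{1+o_{\mathrm p}(1)\}\Delta_{kl}^2$.

Since $\tilde\beta$ has at most $ds_{kl}$ nonzero entries, the error in the midpoint changes the score in (3) by at most $\tau(ds_{kl})^{1/2}\|\tilde\beta\|=o_{\mathrm p}(\Delta_{kl}^2)$. The score is conditionally Gaussian, which gives the formula for $R_{kl}$. The $K$-class statement follows from a union bound, since $\log K=o(\min\Delta_{kl}^2)$, and from the Bayes bound for the closest pair.

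(ii) Suppose that $L\le C_1m$ with $C_1\ge0$. Use the construction of §A·3 with $Z_{m-1}$ and $\theta=e^{-C_1}/20$. Give class 2 the fixed mean used there for replicated classes. Let $\mu_1-\mu_2$ be the positive multiple of $e_1$ for which $\Delta_{12}^2=A\log(pK)$; this multiple does not depend on $j$. Every variable has at most $m$ levels. Because $K\le e^{2C_1(m-1)}\log p$, the divergence is at most
$$
4K(2\theta)^{2(m-1)}+4\theta^2\le(\log p)/20.
$$
Thus every estimator of $j$ again has average error at least $1/2$.

Write $\Delta=\Delta_{12}$. Centre and scale so that the variances are one and the two means are $\pm ge_1$, where $g^2=(1-\varrho^2)\Delta^2/4$. For $j\ne j'$, compare class 1 under $\Sigma^{(j)}$ with class 2 under $\Sigma^{(j')}$. Coordinates other than $1,j,j'$ are independent of these three and have the same law in both cases. At the point $(x_1,x_j,x_{j'})=(0,\varrho g/2,-\varrho g/2)$, both Gaussian quadratic forms equal
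$$
g^2\left\{1+\frac{\varrho^2}{4(1-\varrho^2)}+\frac{\varrho^2}{4}\right\}\le(1-\varrho^2/2)\Delta^2/4.
$$
Integrate the smaller density over a unit ball about this point. For any classifier, the two corresponding error probabilities then sum to at least
$$
c\exp\{-(1-\varrho^2/2)\Delta^2/8-C\Delta\},
$$
which exceeds $2\Phi\{-(1-\varrho^2/5)\Delta/2\}$ for large $\Delta$.

A classifier can therefore have $R_{12}<\Phi\{-(1-\varrho^2/5)\Delta/2\}$ for at most one $j$, and so defines an estimator of $j$. The conclusion follows on average over the prior, and hence for some parameter. $\square$

### A·5. *Proof of Theorem 4*

Let $Z^{(t)}$ have the law of $Z_m$ tilted by $e^{tz}$. We first show that, for small $a>0$ and all real $t$,
$$
\mathrm{KL}\{aZ^{(t)}+2^{-1/2}N\ \|\ N(at,a^2+1/2)\}\le C(a^2+t^2)^{2m}.\tag{A11}
$$
For $|t|>1$, convexity of the divergence gives the sufficient bound $Ca^2t^2$.

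For $|t|\le1$, apply (A8) with $Z=Z^{(t)}-t$ and $s=a^2/(a^2+1/2)$. We have
$$
EH_h(Z^{(t)}-t)=\frac{E\{H_h(Z_m-t)e^{tZ_m-t^2/2}\}}{E\,e^{tZ_m-t^2/2}},
$$
and the denominator is at least $e^{-1/2}$. For $h\ge1$, the numerator would vanish identically if $Z_m$ were replaced by $N$. Its coefficient of $t^i$ is the expectation of a polynomial of degree at most $h+i$, and so vanishes when $h+i<2m$. The ratio is thus $O(|t|^{2m-h})$ for $1\le h<2m$. By Cramér's inequality, the terms of (A8) with $h\ge2m$ sum to at most $Cs^{2m}$. This proves (A11).

Fix a small $\lambda>0$ and put $a^4=\lambda/p$. For $v\in\{-1,1\}^p$, let
$$
\Sigma_v=(1-a^2)I-a^4vv^{\mathrm T}.
$$
For each class, draw $\xi\sim N(0,1)$. Given $\xi$, draw the coordinates of its mean independently, the $j$th being distributed as $aZ^{(t_j)}$ with $t_j=av_j\xi$. For large $p$, Conditions 1, 2 and 4 hold, and $\Sigma_v\succeq I/2$.

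Apply (A11) to each coordinate conditionally on $\xi$. Then add independent $N(0,\Sigma_v-I/2)$ noise and integrate out $\xi$; neither operation increases the divergence. The Gaussian comparison law becomes $N(0,I)$ for every $v$. Hence the law of all $K\le p^m$ observations has divergence at most
$$
CKpa^{4m}\le C\lambda^mp
$$
from a common distribution.

By Hoeffding's inequality, for large $p$ there are at least $e^{p/20}$ sign vectors with pairwise inner products at most $p/2$ in magnitude. Their matrices $\Sigma_v$ are at least $\lambda/2$ apart in operator norm. Fano's inequality completes the proof when $\lambda$ is sufficiently small. $\square$

## References

Abramovich, F. & Pensky, M. (2019). Classification with many classes: Challenges and pluses. *J. Mult. Anal.* **174**, 104536.

Belomestny, D., Trabs, M. & Tsybakov, A. B. (2019). Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli* **25**, 1901–38.

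Cai, T., Liu, W. & Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Assoc.* **106**, 594–607.

Doss, N., Wu, Y., Yang, P. & Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51**, 62–95.

Guo, J. (2010). Simultaneous variable selection and class fusion for high-dimensional linear discriminant analysis. *Biostatistics* **11**, 599–608.

Jin, J. & Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Am. Statist. Assoc.* **102**, 495–506.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* **17**, 722–40.

Luo, R. & Qi, X. (2015). Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. arXiv:1508.01131.

Neyman, J. & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

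Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Turán, P. (1984). *On a New Method of Analysis and its Applications*. New York: Wiley.

Wu, Y. & Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. In *Proc. 48th Allerton Conf. Commun. Control Comp.*, pp. 620–8.

Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Xu, P., Zhu, J., Zhu, L. & Li, Y. (2015). Covariance-enhanced discriminant analysis. *Biometrika* **102**, 33–45.
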